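# A SHORT CONVERGENCE PROOF FOR THE WEIGHTED HARMONIC GOLUB-KAHAN-LANCZOS algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Zhong and Chen for the weighted harmonic Golub-Kahan-Lanczos algorithm. The constants and the setting are unchanged: both matrices are symmetric positive definite, the arithmetic is exact, no breakdown occurs, and each bound is asserted whenever its constants are defined. One Chebyshev-filtered vector serves for both the eigenvalue and the eigenvector bound, and the eigenvalue bound is read off from one positive semidefinite matrix. When the preceding approximate eigenvalues lie above the wanted eigenvalue, the same computation gives a tighter eigenvalue bound, which can be attained.

**Key words.** linear response eigenvalue problem, weighted Golub-Kahan-Lanczos algorithm, Kaniel-Paige-Saad bounds

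**AMS subject classifications.** 65F15, 15A18

## 1. Introduction

Let $K,M\in\mathbb R^{n\times n}$ be symmetric positive definite. The linear response eigenvalue problem

$$
\begin{bmatrix}0&K\\ M&0\end{bmatrix}\begin{bmatrix}u\\ v\end{bmatrix}=\lambda\begin{bmatrix}u\\ v\end{bmatrix}\tag{1.1}
$$

arises in the computation of excitation energies [1]. Its eigenvalues are $\pm\lambda_1,\dots,\pm\lambda_n$, where $\lambda_1\ge\dots\ge\lambda_n>0$ and the $\lambda_t^2$ are the eigenvalues of $MK$. Zhong and Xu [12] treated (1.1) by a weighted Golub-Kahan-Lanczos process (wGKL). Zhong and Chen [11] introduced a harmonic version (whGKL), and their main theorem [11, Thm. 3.2] bounds the errors of its approximate eigenpairs.

These bounds are of the type developed by Kaniel [5], Paige [7], and Saad [9]. The proof in [11] passes to the standard Lanczos process by factoring $K$. It then combines the min-max principle with the irreducibility of a tridiagonal matrix to obtain a constrained extremal problem for polynomials. The eigenvector inequality is quoted from the Lanczos theory; see [10, Sec. 6.6].

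The shortest earlier route known to us is the classical one [8, 9, 10], whose eigenvalue part is presented concisely in [4, Sec. 5.1]. There one shows that a trial vector is orthogonal to the preceding Ritz vectors, compares its Rayleigh quotient with the Ritz value, and estimates the numerator and the denominator. A second Chebyshev argument bounds the angle between the eigenvector and the Krylov subspace, and a theorem on orthogonal projections converts this into a bound for the Ritz vector.

We shorten this route in two places. The orthogonality argument and the Rayleigh quotient are replaced by one sign observation, so that the upper eigenvalue bound becomes the single display (3.5). In addition, the Chebyshev estimate is made once, for both bounds. No convergence theorem and no lemma from [11] or [12] is used.

The ingredients have a history. The trial polynomials are those of Kaniel and Saad. The lower eigenvalue bound is Cauchy's interlacing inequality with its usual proof, and (3.6) is Saad's Ritz vector argument written for a residual of rank one. The sign observation is a matrix form of the Chebyshev-Markov-Stieltjes technique of applying Gauss quadrature to a polynomial of known sign; see [3] for the connection with the Lanczos process and [2] for its use in locating Ritz values. Our contribution is the shorter assembly of these ideas and the refinement in Theorem 3.4.

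Section 2 derives the relations satisfied by wGKL. Section 3 contains the theorem, its proof, and the refinement. Section 4 concludes.

For symmetric positive definite $W$, we write $(x,y)_W=x^TWy$, with norm $\|\cdot\|_W$ and acute angle $\theta_W(\cdot,\cdot)$. The Euclidean norm is $\|\cdot\|_2$, and $e_i$ is the $i$th coordinate vector. The Chebyshev polynomial of the first kind of degree $m$ is $C_m$. It satisfies $|C_m|\le1$ on $[-1,1]$ and $C_m\ge1$ on $[1,\infty)$. Empty products equal $1$, and exact arithmetic is assumed.

## 2. Preliminaries

Put $A=MK$. Since $KA$ is symmetric positive definite, $A$ is self-adjoint and positive in the $K$-inner product. Let $\xi_1,\dots,\xi_n$ be $K$-orthonormal with $A\xi_t=\lambda_t^2\xi_t$, and let $\eta_t=K\xi_t/\lambda_t$. Then $\|\eta_t\|_M=1$ and $M\eta_t=\lambda_t\xi_t$.

**Algorithm 1** (wGKL [12]). Start from $\|x_1\|_M=1$, $y_0=0$, $\beta_0=1$. For $i=1,2,\dots$, compute

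$$
\alpha_iy_i=Mx_i-\beta_{i-1}y_{i-1},\qquad \beta_ix_{i+1}=Ky_i-\alpha_ix_i,\tag{2.1}
$$

where $\alpha_i$ is the $K$-norm of the first right-hand side and $\beta_i$ is the $M$-norm of the second.

We assume that $k$ iterations are completed without breakdown, that is, $\alpha_i,\beta_i>0$ for $i\le k$. Let $X_k=[x_1,\dots,x_k]$ and $Y_k=[y_1,\dots,y_k]$. Let $B_k$ be upper bidiagonal with diagonal $\alpha_1,\dots,\alpha_k$ and superdiagonal $\beta_1,\dots,\beta_{k-1}$, so that $MX_k=Y_kB_k$. Set

$$
B_{k,k+1}=[B_k,\ \beta_ke_k],\qquad T=B_{k,k+1}B_{k,k+1}^T,\qquad \rho=\alpha_{k+1}\beta_k .
$$

Let $\sigma_1\ge\dots\ge\sigma_k>0$ be the singular values of $B_{k,k+1}$, with orthonormal left singular vectors $\phi_1,\dots,\phi_k$. Thus $T$ is tridiagonal and $T\phi_i=\sigma_i^2\phi_i$. The whGKL approximations to $\lambda_j$, $\eta_j$, and $\xi_j$ are $\sigma_j$, $\sigma_jX_kB_k^{-1}\phi_j$, and $Y_k\phi_j$, respectively.

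The next lemma is standard. We include its proof for completeness.

**Lemma 2.1.** *We have $\alpha_{k+1}>0$ and $X_{k+1}^TMX_{k+1}=Y_{k+1}^TKY_{k+1}=I$, so that $k<n$. Moreover,*

$$
AY_k=Y_kT+\rho\,y_{k+1}e_k^T,\qquad Y_k^TKAY_k=T,\tag{2.2}
$$

$$
p(A)y_1=Y_k\,p(T)e_1\quad\text{for every polynomial } p \text{ with }\deg p<k.\tag{2.3}
$$

*Proof.* Suppose that $x_1,\dots,x_i$ are $M$-orthonormal and $y_1,\dots,y_{i-1}$ are $K$-orthonormal. For $l<i$, (2.1) shows that $(Mx_i,y_l)_K=(x_i,Ky_l)_M$ is $\beta_{i-1}$ if $l=i-1$ and $0$ otherwise. Hence $Mx_i-\beta_{i-1}y_{i-1}$ is $K$-orthogonal to $y_1,\dots,y_{i-1}$. It is nonzero, because the span of these $i-1$ vectors cannot contain all of $Mx_1,\dots,Mx_i$. Likewise, for $l\le i\le k$, the number $(x_l,Ky_i)_M=(Mx_l,y_i)_K$ is $\alpha_i$ if $l=i$ and $0$ otherwise, so $x_{i+1}$ is $M$-orthogonal to $x_1,\dots,x_i$. Orthonormality follows by induction.

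In matrix form, (2.1) reads $KY_k=X_{k+1}B_{k,k+1}^T$ and $MX_{k+1}=Y_kB_{k,k+1}+\alpha_{k+1}y_{k+1}e_{k+1}^T$. Combining these gives (2.2). Since $T$ is tridiagonal, $e_k^TT^me_1=0$ for $m<k-1$. Induction on $m$ in (2.2) therefore gives $A^my_1=Y_kT^me_1$ for $m<k$. ∎

**Remark 2.2.** The number $\rho$ and the subdiagonal entries $\alpha_{i+1}\beta_i$ of $T$ are nonzero. By (2.2), the vectors $y_1,Ay_1,\dots,A^ky_1$ are independent, so $A$ has at least $k+1$ distinct eigenvalues. Hence $\lambda_{j+1}>\lambda_n$ for $j<k$. This serves only to show that $\gamma_j$ below is defined when it is needed.

## 3. Convergence analysis

### 3.1. The main theorem

Let $w_t=(Mx_1,\xi_t)_K$. For $1\le j\le k$, the constants of [11] are

$$
\mu_j=\frac{\big(\sum_{t>j}w_t^2\big)^{1/2}}{|w_j|},\qquad
\gamma_j=\frac{\lambda_j^2-\lambda_{j+1}^2}{\lambda_{j+1}^2-\lambda_n^2},\qquad
\delta_j=\min_{i\ne j}|\lambda_j^2-\sigma_i^2|,
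$$

$$
\pi_{j,k}=\max_{j<t\le n}\ \prod_{i<j}\left|\frac{\sigma_i^2-\lambda_t^2}{\sigma_i^2-\lambda_j^2}\right|,\qquad
\pi_j=\prod_{i<j}\frac{\lambda_i^2-\lambda_n^2}{\lambda_i^2-\lambda_j^2}.
$$

We take $\delta_1=\infty$ if $k=1$. For $j=k$, we read $C_0(1+2\gamma_k)$ as $1$, whether or not $\gamma_k$ is defined. Apart from this, an upper bound containing a zero denominator asserts nothing.

**Theorem 3.1** (Zhong and Chen [11, Thm. 3.2]). *Suppose that Algorithm 1 completes $k$ iterations without breakdown, and let $1\le j\le k$. With the above conventions,*

$$
0\le\lambda_j^2-\sigma_j^2\le(\lambda_j^2-\lambda_n^2)\left(\frac{\pi_{j,k}\,\mu_j}{C_{k-j}(1+2\gamma_j)}\right)^2\tag{3.1}
$$

*and*

$$
\begin{aligned}
&\sqrt{\lambda_j^2\|B_k^{-1}\phi_j\|_2^2\sin^2\theta_M(\sigma_jX_kB_k^{-1}\phi_j,\eta_j)+1-\lambda_j^2\|B_k^{-1}\phi_j\|_2^2}\\
&\qquad=\sin\theta_K(Y_k\phi_j,\xi_j)\le\frac{\pi_j\sqrt{1+(\alpha_{k+1}\beta_k)^2/\delta_j^2}}{C_{k-j}(1+2\gamma_j)}\,\tan\theta_K(Mx_1,\xi_j).
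\end{aligned}\tag{3.2}
$$

*Proof.* By a dimension count, some unit vector $u\in\operatorname{span}\{\phi_1,\dots,\phi_j\}$ makes $Y_ku$ $K$-orthogonal to $\xi_1,\dots,\xi_{j-1}$. Then $\sigma_j^2\le u^TTu=(AY_ku,Y_ku)_K\le\lambda_j^2$, which is the lower bound in (3.1). For the two upper bounds we may assume $w_j\ne0$.

*The filtered vector.* Put

$$
c(\tau)=C_{k-j}\Big(1+2\,\frac{\tau-\lambda_{j+1}^2}{\lambda_{j+1}^2-\lambda_n^2}\Big),\qquad
\varepsilon=\frac{\mu_j}{C_{k-j}(1+2\gamma_j)},
$$

with $c=1$ if $j=k$. Let $z=\sum_tz_t\xi_t$, where $z_t=c(\lambda_t^2)w_t/(c(\lambda_j^2)w_j)$. Since $|c(\lambda_t^2)|\le1$ for $t>j$,

$$
z_j=1,\qquad \sum_{t>j}z_t^2\le\varepsilon^2.\tag{3.3}
$$

As $\alpha_1y_1=Mx_1=\sum_tw_t\xi_t$, the vector $z$ is a multiple of $c(A)y_1$. Let $b$ be the same multiple of $c(T)e_1$. Then (2.3) gives

$$
p(A)z=Y_k\,p(T)b\qquad(\deg p<j).\tag{3.4}
$$

*The eigenvalue bound.* Let $q(\tau)=\prod_{i<j}(\sigma_i^2-\tau)/(\sigma_i^2-\lambda_j^2)$. The symmetric matrix $q(T)(\sigma_j^2I-T)q(T)$ is positive semidefinite, because its eigenvalues $(\sigma_j^2-\sigma_i^2)q(\sigma_i^2)^2$ vanish for $i<j$ and are nonnegative for $i\ge j$. Using $\sigma_j^2I-T=Y_k^TK(\sigma_j^2I-A)Y_k$ and (3.4), we obtain

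$$
\begin{aligned}
0\le b^Tq(T)(\sigma_j^2I-T)q(T)b&=\sum_{t=1}^n(\sigma_j^2-\lambda_t^2)\,q(\lambda_t^2)^2z_t^2\\
&\le(\sigma_j^2-\lambda_j^2)+(\lambda_j^2-\lambda_n^2)\,\pi_{j,k}^2\,\varepsilon^2 .
\end{aligned}\tag{3.5}
$$

In the last step, the terms with $t<j$ are nonpositive, the term with $t=j$ is $\sigma_j^2-\lambda_j^2$, and the others are bounded using $\sigma_j\le\lambda_j$ and (3.3). This proves (3.1).

*The eigenvector bound.* Let $r(\tau)=\prod_{i<j}(\lambda_i^2-\tau)/(\lambda_i^2-\lambda_j^2)$. By (3.4), the range of $Y_k$ contains

$$
r(A)z=\xi_j+\sum_{t>j}r(\lambda_t^2)z_t\xi_t,
$$

and $0\le r(\lambda_t^2)\le\pi_j$ for $t>j$. So the $K$-distance $d$ from $\xi_j$ to this range is at most $\pi_j\varepsilon$.

Put $h_i=(Y_k\phi_i,\xi_j)_K$ and $g=(y_{k+1},\xi_j)_K$. Then $d^2=1-\sum_ih_i^2\ge g^2$ by Bessel's inequality. Multiplying the first relation in (2.2) by $\xi_j^TK$ on the left and by $\phi_i$ on the right gives $(\lambda_j^2-\sigma_i^2)h_i=\rho g\,e_k^T\phi_i$. Since $\sum_i(e_k^T\phi_i)^2=1$,

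$$
\sin^2\theta_K(Y_k\phi_j,\xi_j)=1-h_j^2=d^2+\sum_{i\ne j}h_i^2\le d^2+\frac{\rho^2g^2}{\delta_j^2}\le\Big(1+\frac{\rho^2}{\delta_j^2}\Big)\pi_j^2\varepsilon^2 .\tag{3.6}
$$

The inequality in (3.2) follows because $\mu_j^2\le\sum_{t\ne j}w_t^2/w_j^2=\tan^2\theta_K(Mx_1,\xi_j)$.

*The equality.* The vector $v=X_kB_k^{-1}\phi_j$ satisfies $Mv=Y_k\phi_j$ and $\|v\|_M=\|B_k^{-1}\phi_j\|_2$. Therefore

$$
\cos\theta_K(Y_k\phi_j,\xi_j)=|v^TMK\xi_j|=\lambda_j|(v,\eta_j)_M|=\lambda_j\|B_k^{-1}\phi_j\|_2\cos\theta_M(\sigma_jv,\eta_j).
$$

Squaring and subtracting from $1$ gives the equality in (3.2). ∎

**Remark 3.2.** The proofs of the inequalities use the ordering of the eigenvalues of $A$ and $T$ but not their signs. They therefore apply to $-A$ and $-T$ with the index $k+1-j$. This yields the corresponding bounds for $\sigma_j^2-\lambda_{n-k+j}^2$ and $\sin\theta_K(Y_k\phi_j,\xi_{n-k+j})$, with a Chebyshev polynomial of degree $j-1$; cf. [11, Thm. 3.6].

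**Remark 3.3.** The variant wGKL-2 of [11] uses the same $\sigma_j$ and $Y_k\phi_j$, so the inequalities apply to it as well. It approximates $\eta_j$ by $X_{k+1}\psi_j$, where $B_{k,k+1}^T\phi_j=\sigma_j\psi_j$. From $KY_k\phi_j=\sigma_jX_{k+1}\psi_j$ and $\xi_t=M\eta_t/\lambda_t$, we get

$$
\cos\theta_K(Y_k\phi_j,\xi_t)=\frac{\sigma_j}{\lambda_t}\cos\theta_M(X_{k+1}\psi_j,\eta_t),
$$

which gives the angle identities in [11, Thm. 3.7].

### 3.2. A tighter eigenvalue bound

In a Rayleigh quotient, the trial polynomial always appears squared. The argument in (3.5) needs only the correct sign at $\sigma_1^2,\dots,\sigma_k^2$. When $\sigma_{j-1}>\lambda_j$, this allows us to replace one of the two factors $q$ by $r$.

**Theorem 3.4.** *In the setting of Theorem 3.1, suppose that $w_j\neq0$ and that $\sigma_i>\lambda_j$ for all $i<j$. Then $\pi_j\le\pi_{j,k}$ and*

$$
\lambda_j^2-\sigma_j^2\le(\sigma_j^2-\lambda_n^2)\,\pi_j\,\pi_{j,k}\left(\frac{\mu_j}{C_{k-j}(1+2\gamma_j)}\right)^2 .\tag{3.7}
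$$

*If in addition $j=k=n-1$, then equality holds in (3.7).*

*Proof.* For $i<j$ we have $\lambda_i\ge\sigma_i>\lambda_j$. Hence $q$ and $r$ are defined, and both are positive and nonincreasing on $(-\infty,\lambda_j^2]$, with $q(\lambda_n^2)=\pi_{j,k}$ and $r(\lambda_n^2)=\pi_j$. Since $(s-\lambda_n^2)/(s-\lambda_j^2)$ is nonincreasing for $s>\lambda_j^2$, we get $\pi_j\le\pi_{j,k}$.

The polynomial $q(\tau)(\sigma_j^2-\tau)r(\tau)$ vanishes at $\sigma_1^2,\dots,\sigma_j^2$ and is nonnegative at the remaining $\sigma_i^2$. As in (3.5),

$$
0\le b^Tq(T)(\sigma_j^2I-T)r(T)b=(\sigma_j^2-\lambda_j^2)+\sum_{t>j}(\sigma_j^2-\lambda_t^2)\,q(\lambda_t^2)\,r(\lambda_t^2)\,z_t^2 .
$$

Because $\sigma_j^2=(AY_k\phi_j,Y_k\phi_j)_K\ge\lambda_n^2$, the sum is at most $(\sigma_j^2-\lambda_n^2)\pi_{j,k}\pi_j\varepsilon^2$. This proves (3.7).

If $j=k=n-1$, then $q(T)(\sigma_j^2I-T)=0$, the sum has only the term $t=n$, and $z_n^2=\varepsilon^2$. Both estimates are then equalities. ∎

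**Remark 3.5.** For $j=1$, the bound (3.7) is known for the Lanczos process; see Knyazev [6, (1.1.10) and Sec. 1.4]. For $j\ge2$, we are not aware of an earlier bound with $\pi_j\pi_{j,k}$ in place of $\pi_{j,k}^2$.

**Example 3.6.** Take $K=I_3$, $M=\operatorname{diag}(3,2,1)$, $Mx_1$ parallel to $(1,1,1)^T$, and $j=k=2$. With $s=\sqrt{2/3}$, we have $\sigma_1^2=2+s$, $\sigma_2^2=2-s$, $\mu_2=1$, $\pi_2=2$, and $\pi_{2,2}=(1+s)/s$. The error is $\lambda_2^2-\sigma_2^2=s\approx0.82$. The bound (3.1) gives $(1+s)^2/s^2\approx4.95$, while (3.7) gives $2(1-s^2)/s=s$.

## 4. Conclusions

The convergence theorem for whGKL follows, with its original hypotheses and constants, from the recurrence (2.2) and one filtered vector. The upper eigenvalue bound requires neither an extremal problem nor a Rayleigh quotient estimate. When $\sigma_{j-1}>\lambda_j$, the same computation also replaces the factor $\pi_{j,k}^2$ by $\pi_j\pi_{j,k}$, which is never larger.

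## References

[1] Z. Bai and R.-C. Li, *Minimization principles for the linear response eigenvalue problem I: Theory*, SIAM J. Matrix Anal. Appl., 33 (2012), pp. 1075–1100.

[2] B. Beckermann, S. Güttel, and R. Vandebril, *On the convergence of rational Ritz values*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 1740–1774.

[3] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, Princeton, 2010.

[4] C. Johnson and A. D. Kennedy, *Bounds on the convergence of Ritz values from Krylov subspaces to interior eigenvalues of Hermitean matrices*, arXiv:1110.3034, 2011.

[5] S. Kaniel, *Estimates for some computational techniques in linear algebra*, Math. Comp., 20 (1966), pp. 369–378.

[6] A. V. Knyazev, *Computation of Eigenvalues and Eigenvectors in Mesh Problems: Algorithms and Error Estimates*, USSR Academy of Sciences, Moscow, 1986. English translation: arXiv:2612.00465, 2026.

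[7] C. C. Paige, *The Computation of Eigenvalues and Eigenvectors of Very Large Sparse Matrices*, PhD thesis, University of London, 1971.

[8] B. N. Parlett, *The Symmetric Eigenvalue Problem*, SIAM, Philadelphia, 1998.

[9] Y. Saad, *On the rates of convergence of the Lanczos and the block-Lanczos methods*, SIAM J. Numer. Anal., 17 (1980), pp. 687–706.

[10] Y. Saad, *Numerical Methods for Large Eigenvalue Problems*, revised ed., SIAM, Philadelphia, 2011.

[11] H.-X. Zhong and G.-L. Chen, *Thick restarting the weighted harmonic Golub-Kahan-Lanczos algorithm for the linear response eigenvalue problem*, Electron. Trans. Numer. Anal., 51 (2019), pp. 529–546.

[12] H.-X. Zhong and H. Xu, *Weighted Golub-Kahan-Lanczos bidiagonalization algorithms*, Electron. Trans. Numer. Anal., 47 (2017), pp. 153–178.
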